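# When Agreeing Brain Models Must Be Right: A Closed-Loop Theory of Peer Review

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoding model of a neuron can be tested on stimuli that it generates itself and on stimuli generated by other models ("peer review"). We ask what happens when these tests become training data. In a linear teacher–student model, several ridge students with different feature maps each propose a stimulus, all are refitted to the same recordings, and the cycle repeats. The students converge to one weight that passes every test. Such weights fill a sphere, so this alone says little. We prove that, for almost every teacher, the limit is the projection of the teacher onto a subspace invariant under the differences of the students' penalty matrices. Two generic students reduce the sphere to the vertices of a box. Three generic students recover the teacher in every dimension, without deliberate exploration, injected randomness or further natural images. The proof rests on a cubic inequality for the information matrix of the self-generated stimuli. Convergence is polynomial, and in two dimensions its exact exponent is 1/5.

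## 1 Introduction

Prince et al. (2026) fitted ten encoding models to the same neuronal recordings, let each synthesize stimuli, and scored every model on every model's stimuli. Anonymous (2026) analyzed one pass of this experiment in a linear model. They showed that a student $\hat\beta$ controls a teacher $\beta^\star$ perfectly whenever it lies on the *control sphere* $\|\hat\beta\|^2=\hat\beta^\top\beta^\star$, and that the feature map strongly affects how far from this sphere regression lands.

The control session also produces data. Suppose that we refit all models to it and repeat. *Does iterated peer review find the neuron, or does it only make the models agree?*

There is good reason to expect mere agreement. The students see identical data, so they differ only through penalties whose influence fades. Once they coincide at a point of the control sphere, all self and peer scores are perfect and all stimuli lie on one line. We show that the fading disagreement nevertheless decides the outcome.

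Our contributions are: **(i)** an algebraic restriction on the limits of the loop, and a necessary and sufficient condition for recovery from every starting point, met by three generic feature maps (Sec. 3); **(ii)** a matrix inequality showing how information passes between stimulus directions (Sec. 4); **(iii)** a polynomial rate, with a matching lower bound in two dimensions (Sec. 5). The appendix contains all proofs.

**Related work.** A learner that acts on its current estimate can stop learning at a wrong parameter (Lai & Robbins, 1982; Keskin & Zeevi, 2018). Known guarantees for greedy learning use externally supplied context diversity (Bastani et al., 2021) or a self-identifiability property (Slivkins et al., 2025). Neither is available here. Ensemble sampling (Lu & Van Roy, 2017) trains its members on independently perturbed data. Janz et al. (2026) prove square-root regret with order $d\log T$ members and show that the standard algorithm can fail with $d/2$; Hwang & Oh (2026) need roughly $d\log d+d\log\log T$. We use three unperturbed members, for the weaker goal of identification.

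Consensus under shared observations is classical (Blackwell & Dubins, 1962), and Zollman (2010) argued that transient diversity helps a community learn. Query by committee (Seung et al., 1992) and controversial stimuli (Golan et al., 2020) seek out disagreement, which our students never do. We borrow the Bayesian embedding of Sternby (1977) and Kumar (1990).

## 2 Closing the loop

**Teacher and students.** A stimulus $x\in\mathbb R^d$, $d\ge2$, evokes an independent response $y\sim\mathcal N(x^\top\beta^\star,\sigma^2)$ with $\sigma>0$. Student $i\in\{1,\dots,K\}$ has a feature map $F_i$ of full column rank. It minimizes $\sum(y-w^\top F_ix)^2+\pi_i\|w\|^2$ with a fixed penalty $\pi_i>0$. Its pixel weight $F_i^\top w$ is

$$\hat\beta_i=\Big(P_i+\sum xx^\top\Big)^{-1}\sum xy,\qquad P_i:=\pi_i(F_i^\top F_i)^{-1}.$$

**The loop.** The initial data, or *encoding session*, is any fixed finite set of pairs with $\sum xy\ne0$. Fix target levels $\tau_t$ with $|\tau_t|$ bounded away from $0$ and $\infty$. In round $t=0,1,\dots$, each student accentuates the null seed until it predicts the target:

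$$x_{i,t}=\alpha_{i,t}\hat\beta_{i,t},\qquad \alpha_{i,t}=\tau_t/\|\hat\beta_{i,t}\|^2 .$$

Each stimulus is shown once, and all students are refitted to all the data so far.

**Contrasts.** Call $A_i:=P_i-P_1$ the *contrasts* of the panel of students. A subspace is *invariant* if every contrast maps it into itself. The panel is *irreducible* if only $\{0\}$ and $\mathbb R^d$ are invariant. These notions do not depend on which student is labelled 1.

In Sections 3–5, "almost surely" means with probability one over the responses, for Lebesgue-almost every teacher. By Fubini's theorem, the results also cover encoding responses drawn from the teacher.

## 3 Three panels, three geometries of agreement

**Proposition 1** (Limits of peer review)**.** *Almost surely all students converge to one weight $\hat\beta_\infty\neq0$, and*

$$\hat\beta_\infty=\Pi_{\mathcal V}\beta^\star$$

*for an invariant subspace $\mathcal V$, where $\Pi_{\mathcal V}$ is the orthogonal projection. (Proof: App. D.)*

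Every orthogonal projection of $\beta^\star$ lies on the control sphere. Hence all self-accentuation and peer-review slopes tend to one, whatever the panel. What this certifies depends on the contrasts.

| Panel | Invariant subspaces | Candidate limits (origin excluded) |
|---|---|---|
| One student, or pixel students with different penalties | all | the control sphere |
| Two generic feature maps | spans of eigenvectors of $A_2$ | the vertices of a box inscribed in the sphere |
| Three or more generic feature maps | $\{0\}$ and $\mathbb R^d$ | the teacher |

**Corollary 2** (Three students suffice)**.** *The students converge to $\beta^\star$ almost surely from every encoding session if and only if the panel is irreducible. For every $d$ and every $K\ge3$, almost every choice of feature maps is irreducible. (Proof: App. D.)*

For example, take $P_1=I$, let $P_2$ be diagonal with distinct entries, and let $P_3$ be the identity plus the Laplacian of the pixel grid. These are plain, spatially weighted and smoothness-penalized ridge. The contrast $A_2$ preserves only coordinate subspaces. Since the grid is connected, $A_3$ preserves none of the nontrivial ones, so this panel finds the neuron.

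Having many students does not help by itself. If every $F_i=I$, all weights stay forever in the span of the encoding images.

## 4 How disagreement spreads information

Let $\Lambda_t=P_1+\sum xx^\top$ be the information matrix before round $t$. Put $C_t=\Lambda_t^{-1}$ and $\delta_{i,t}=\hat\beta_{1,t}-\hat\beta_{i,t}$. Subtracting normal equations gives

$$\Lambda_t\delta_{i,t}=A_i\hat\beta_{i,t}.\tag{1}$$

Agreement therefore requires the directions $A_i\hat\beta_\infty$ to be learned. Together with $\hat\beta_\infty$, these are only $K$ directions, so this argument needs $d$ students. The next result reaches the products $A_iA_j\cdots\hat\beta_\infty$.

**Proposition 3** (Cubic information inequality)**.** *Almost surely, for every $i$,*

$$A_i\Lambda_TA_i\preceq T^{o(1)}\Lambda_T^3\qquad(T\to\infty).$$

*(Proof: Apps. B–D.)*

Thus if an eigendirection $e$ has received information $\lambda$, then $A_ie$ has received at most about $\lambda^3$. The contrasts carry poorly explored directions to poorly explored directions. In an irreducible panel they would eventually reach the direction that is stimulated in every round, which is impossible.

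Response noise drives the proof. It makes stimulation of a poorly explored direction intermittent, so the *sum of amplitudes* along that direction stays small (Lemma 8). This limits how far such directions can rotate, and Eq. 1 at one time then constrains the information matrix at all later times (Lemma 10).

## 5 How fast agreement finds the teacher

The *depth* $q$ is the least integer such that products of at most $q$ contrasts, applied to $\beta^\star$, span $\mathbb R^d$. The empty product is included. For an irreducible panel and $\beta^\star\ne0$ we have $1\le q\le d-1$.

**Proposition 4** (Polynomial rate)**.** *For an irreducible panel, almost surely*

$$\|\hat\beta_{i,T}-\beta^\star\|\le T^{-\gamma_q+o(1)},\qquad \gamma_q=\frac1{5\cdot3^{q-1}}.$$

*For $K\geq3$ and almost every panel and teacher, $q$ is the least integer with $\sum_{j=0}^q(K-1)^j\ge d$, so that $\gamma_q\ge\frac15d^{-\log3/\log(K-1)}$. (Proof: App. D.)*

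**Proposition 5** (The exponent 1/5 is exact)**.** *For $d=2$ and any irreducible panel, almost surely*

$$\limsup_{T\to\infty}\frac{\log\|\hat\beta_{i,T}-\beta^\star\|}{\log T}=-\frac15 .$$

*(Proof: App. E.)*

The exponent has a simple reading. By Eq. 1, the students disagree by about $1/\lambda$ along a direction with information $\lambda$. Over $T$ rounds these amplitudes sum to $T/\lambda$, while Lemma 8 allows only $\lambda^{3/2}$. Hence $\lambda$ must reach about $T^{2/5}$, and the error is about $\lambda^{-1/2}$.

## 6 Discussion

In a single pass, differences between feature maps make equally good predictors into unequal controllers. In the closed loop, the same differences supply exploration. Perfect control and perfect peer review are reached by every panel, so they certify little. Whether the eventual agreement must be correct can be decided from the penalty matrices before any recording.

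**Limitations.** We assume a linear teacher, Gaussian noise, null seeds and fixed penalties, and we exclude a null set of teachers. Rank-deficient maps with a common row space are covered by working inside that space, with the teacher replaced by its projection. Different row spaces are not covered. The rates are asymptotic, and we do not claim that $\gamma_q$ is sharp for $d>2$. We have not decided whether two generic students, started from generic data, can stop at a wrong vertex of the box.

## References

Anonymous. When good brain predictors make bad brain controllers: A regression theory of prediction–control dissociation. arXiv:2612.36122, 2026.

H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

D. Blackwell, L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 1962.

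T. Golan, P. Raju, N. Kriegeskorte. Controversial stimuli: Pitting neural networks against each other as models of human cognition. *PNAS*, 2020.

T. Hwang, M. Oh. Linear ensemble sampling with smaller ensembles. arXiv:2609.13954, 2026.

D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.

N. B. Keskin, A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.

P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control*, 1990.

T. L. Lai, H. Robbins. Iterated least squares in multiperiod control. *Adv. Appl. Math.*, 1982.

X. Lu, B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

J. Norris. Simplified Malliavin calculus. *Séminaire de Probabilités XX*, 1986.

J. S. Prince, B. Wang, et al. Parametric neural control differentiates top neural network models of primate visual cortex. *bioRxiv*, 2026.

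H. S. Seung, M. Opper, H. Sompolinsky. Query by committee. *COLT*, 1992.

A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control*, 1977.

K. Zollman. The epistemic benefit of transient diversity. *Erkenntnis*, 2010.

## A Setting and elementary bounds

The proofs are given in derivation order. This section fixes conventions, App. B bounds the summed stimulus amplitudes, and App. C carries Eq. 1 forward in time. App. D deduces the main results and App. E proves sharpness.

**Bayesian embedding.** Rescale the teacher, responses and targets so that $\sigma=1$. Draw $\beta^\star\sim\mathcal N(\hat\beta_{1,0},C_0)$. An event of probability one under this mixture has probability one for almost every teacher, so we work under the mixture.

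Let $\mathcal F_t$ be generated by the responses before round $t$, let $X_t=[x_{1,t},\dots,x_{K,t}]$, and let $y_t$ collect the responses to $X_t$. The matrix $\Lambda_{t+1}=\Lambda_t+X_tX_t^\top$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$,

$$\beta^\star\sim\mathcal N(\hat\beta_{1,t},C_t),\qquad \eta_t:=y_t-X_t^\top\hat\beta_{1,t}\sim\mathcal N(0,I+X_t^\top C_tX_t).$$

The refitting step is

$$\hat\beta_{i,t+1}=\hat\beta_{i,t}+(\Lambda_{t+1}+A_i)^{-1}X_t(\eta_t+X_t^\top\delta_{i,t}).\tag{2}$$

Put $\chi_t=\|\Lambda_t^{1/2}(\hat\beta_{1,t}-\beta^\star)\|$. Its square is chi-squared with $d$ degrees of freedom. By Fatou's lemma and Borel–Cantelli, almost surely

$$\chi:=\liminf_t\chi_t<\infty,\qquad \chi_t=O(\sqrt{\log t}).\tag{3}$$

**Lemma 6.** *Almost surely every student is nonzero at all times and converges to a nonzero limit.*

*Proof.* The responses have a density, so $\sum xy$ never vanishes. The posterior mean $\hat\beta_{1,t}$ is an $L^2$-bounded martingale and converges. The matrices $(\Lambda_t+A_i)^{-1}$ decrease, so $\hat\beta_{i,t}=\hat\beta_{1,t}-(\Lambda_t+A_i)^{-1}A_i\hat\beta_{1,t}$ converges too. By Eq. 1, if any limit is zero then $\hat\beta_{1,t}\to0$.

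Suppose this happens. Then $\|x_{1,t}\|\to\infty$, so $\det\Lambda_t\to\infty$. For $s\le t$ we have $\|\Lambda_s^{1/2}(\hat\beta_{1,t}-\beta^\star)\|\le\chi_t$. Hence $\|\Lambda_s^{1/2}\beta^\star\|\le\chi$ for every $s$, and $\liminf\|\Lambda_t^{1/2}\hat\beta_{1,t}\|\le2\chi$. The posterior density at the origin is proportional to

$$(\det\Lambda_t)^{1/2}\exp\big(-\|\Lambda_t^{1/2}\hat\beta_{1,t}\|^2/2\big),$$

so it is unbounded. But it is a nonnegative martingale, and therefore bounded almost surely. ∎

**Localization and notation.** Fix an integer $J$, and let $\nu$ be the first round in which some $\|\hat\beta_{i,t}\|$ lies outside $[1/J,J]$. By Lemma 6, it suffices to prove each result on $\{\nu=\infty\}$ for each $J$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $J$ and on the fixed data of the problem. We write $a\lessapprox b$ if, almost surely on $\{\nu=\infty\}$, for every $\epsilon>0$ we have $a\le T^\epsilon b$ for all large $T$, uniformly in the other indices. Define the leverage

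$$h_t=\|C_t^{1/2}X_t\|_F^2 .$$

**Lemma 7.** *Before time $\nu$ we have $\Lambda_{t+1}\asymp\Lambda_t\asymp\Lambda_t+A_i$ in the positive semidefinite order, and*

$$\frac1{1+t}\lesssim h_t\lesssim1,\qquad \sum_{t\le T}h_t\lesssim\log T,\qquad \sum_t h_t^{3/2}\lesssim1,\tag{4}$$

$$\|\Lambda_t^{1/2}\delta_{i,t}\|\lesssim1,\qquad \|X_t^\top\delta_{i,t}\|+\|\delta_{i,t}\|^2+|\alpha_{i,t}^2-\alpha_{1,t}^2|\lesssim\sqrt{h_t}.\tag{5}$$

*In particular, all students have the same limit.*

*Proof.* We have $\|x_{i,t}\|\asymp|\alpha_{i,t}|\asymp1$, $P_i\asymp P_1$ and $I\lesssim\Lambda_t\lesssim(1+t)I$. These give the matrix comparisons and the first bound.

Let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be the eigenvalues of $\Lambda_t$. Each is nondecreasing with bounded increments. Since $\det\Lambda_{t+1}\ge(1+h_t)\det\Lambda_t$, we have $h_t\lesssim\sum_k\log(\lambda_k(t+1)/\lambda_k(t))$. This telescopes, and it also gives

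$$h_t^{3/2}\lesssim\sum_k\frac{\lambda_k(t+1)-\lambda_k(t)}{\lambda_k(t+1)^{3/2}},$$

which is summable by comparison with $\int\lambda^{-3/2}d\lambda$.

By Eq. 1, $\Lambda_t^{1/2}\delta_{i,t}=C_t^{1/2}A_i\hat\beta_{i,t}$ is bounded. Cauchy–Schwarz gives $|\hat\beta_{j,t}^\top\delta_{i,t}|\lesssim\sqrt{h_t}$ for all $j$. The rest of Eq. 5 follows, because $(\hat\beta_1-\hat\beta_i)^\top\delta_i=\|\delta_i\|^2$ and $(\hat\beta_1+\hat\beta_i)^\top\delta_i=\|\hat\beta_1\|^2-\|\hat\beta_i\|^2$. Finally $h_t\to0$, so $\delta_{i,t}\to0$. ∎

**Interpolation within a round.** For real $u\in[t,t+1)$ put

$$\Lambda_u=\Lambda_t+(u-t)X_tX_t^\top,\qquad C_u=\Lambda_u^{-1},\qquad X_u=X_t,\qquad h_u=h_t .$$

Let $e_k$ be orthonormal eigenvectors of $\Lambda_u$, with ordered eigenvalues $\lambda_k(u)$. The amplitudes $\xi_k:=X_u^\top e_k\in\mathbb R^K$ satisfy

$$\|\xi_k\|^2\le h_u\lambda_k.\tag{6}$$

For $f$ smooth near the spectrum, the Daleckii–Krein formula (Bhatia, 1997, Ch. V) reads

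$$\frac d{du}f(\Lambda_u)=\sum_{k,j}f[\lambda_k,\lambda_j]\,(\xi_k^\top\xi_j)\,e_ke_j^\top.\tag{7}$$

Here $f[\lambda,\lambda']$ is the divided difference, equal to $f'(\lambda)$ on the diagonal.

## B Poorly explored directions are stimulated in bursts

Squared amplitudes along a direction with information $\ell$ sum to at most about $\ell$. The amplitudes themselves could therefore sum to $\sqrt{T\ell}$. The next lemma removes this power of $T$. As in Norris's lemma (1986), the idea is that a martingale cannot stay small unless its noise is small.

**Lemma 8.** *Uniformly in $\ell>0$,*

$$\sum_{t<T}\ \sup_{u\in[t,t+1]}\|\mathbf 1_{(0,\ell]}(\Lambda_u)X_t\|_F\lessapprox\ell^{3/2}.$$

*Consequently $\sum_{t<T}\|C_t^{3/2}X_t\|_F\lessapprox1$.*

*Proof.* Both claims follow by summation from the same bound for the bands $[L,2L]$, with $L$ dyadic and $1\lesssim L\lesssim T$. Fix $\epsilon\in(0,1)$, on which constants may now depend. Put $p=1+\epsilon$, $m=2/\epsilon$ and

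$$f(\lambda)=\sqrt L\,(\lambda/L+L/\lambda)^{-m}.$$

Then $f(\lambda)\le\sqrt\lambda$ everywhere, $f\gtrsim\sqrt L$ on $[L,2L]$, and $f\lesssim T^{-3/2}$ above $LT^\epsilon$. Since $|\lambda f'|\le mf$, separating the cases in which $\lambda,\lambda'$ are or are not within a factor two gives

$$|f[\lambda,\lambda']|\lesssim\frac{f(\lambda)+f(\lambda')}{\max(\lambda,\lambda')}.$$

*Step 1: motion within a round.* Let $t<\nu$. For $u\in[t,t+1]$ put $n(u)=\|f(\Lambda_u)X_t\|_F$ and $z(u)=f(\Lambda_u)\hat\beta_{1,t}$. By Eqs. 6 and 7,

$$\Big\|\frac d{du}f(\Lambda_u)X_t\Big\|_F\lesssim\sum_{k,j}\frac{(f(\lambda_k)+f(\lambda_j))\,\|\xi_k\|\,\|\xi_j\|^2}{\max(\lambda_k,\lambda_j)}\lesssim h_t\,n(u).$$

Hence $n(u)\asymp n_t:=n(t+1)$ and $\|z'\|\lesssim h_tn$. Also $\|z\|\lesssim n\lesssim\|z\|+1$, because $\|f(\Lambda_u)\delta_{i,t}\|\lesssim1$ by Eq. 5.

Let $\Psi(z)$ be $\|z\|^p$ times a smooth cutoff that equals one for $\|z\|\le1$ and zero for $\|z\|\ge2$. Its gradient is bounded and supported where $\|z\|\le2$. Thus $\Psi(z(u))$ changes by $O(h_t)$ during the round.

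*Step 2: the refit.* At time $t+1$, the vector $z$ jumps by $\zeta=f(\Lambda_{t+1})C_{t+1}X_t\eta_t$. Given $\mathcal F_t$, this is centered Gaussian with

$$v_t^2:=\mathbb E[\|\zeta\|^2\mid\mathcal F_t]\asymp\|f(\Lambda_{t+1})C_{t+1}X_t\|_F^2\le h_t.$$

The Hessian of $\|z\|^p$ is at least $p(p-1)\|z\|^{p-2}I$, while $\Psi-\|\cdot\|^p$ has bounded Hessian. Moreover $\|\zeta\|\ge v_t/2$ with conditional probability bounded below. Taylor's formula gives, for some $c>0$,

$$\mathbb E[\Psi(z+\zeta)\mid\mathcal F_t]-\Psi(z)\ge c\,v_t^2(\|z\|+v_t)^{p-2}-O(h_t).$$

Since $\Psi$ is bounded, summing over rounds and using Eq. 4 yields

$$\mathbb E\sum_{t<T\wedge\nu}v_t^2(n_t+v_t)^{p-2}\lesssim\log T.\tag{8}$$

*Step 3: noise is bounded below by amplitude.* Suppose $n_t\ge1/T$. Eigenvalues above $LT^\epsilon$ contribute $O(T^{-3/2})$ to $n_t$, so $v_t\gtrsim n_t/(LT^\epsilon)$ for large $T$. The summand in Eq. 8 increases with $v_t$. It is therefore at least a constant times

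$$n_t^pL^{-2}T^{-2\epsilon}\ge n_tL^{-2}T^{-3\epsilon}.$$

The remaining rounds contribute at most $1$ to $\sum n_t$. Hence $\mathbb E\sum_{t<T\wedge\nu}n_t\lesssim L^2T^{3\epsilon}\log T$.

Apply Markov's inequality, a union bound over the $O(\log T)$ bands, and Borel–Cantelli along dyadic $T$. Eventually $\sum_{t<T\wedge\nu}n_t\le L^2T^{4\epsilon}$ for every band. Dividing by $\sqrt L$ proves the band estimate for dyadic $T$, and monotonicity extends it to all $T$. ∎

## C Carrying the normal equations forward in time

Fix a student $i$ and an integer time $s<T$, and put $g=A_i\hat\beta_{i,s}=\Lambda_s\delta_{i,s}$. This vector is bounded and $\mathcal F_s$-measurable, and

$$\|C_s^{3/2}g\|=\|C_s^{1/2}\delta_{i,s}\|\lesssim\sqrt{h_s}.\tag{9}$$

We show that this bound persists. All estimates are uniform in $i$ and $s$. The first lemma controls the force that rotates eigenvectors toward $g$.

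**Lemma 9.** *For dyadic $L$ with $1\lesssim L\le T^2$, let $R_u=(\Lambda_u+LI)^{-1}$ and $\Gamma(u)=\sup_{s\le v\le u}\|C_v^{1/2}R_vg\|$. Uniformly in $L$ and $u\in[s,T]$,*

$$\|X_u^\top R_ug\|\lessapprox\sqrt{h_s}+\Gamma(u).$$

*Proof.* Let $\bar\beta_t$ be the average of the students, and put $Z(u)=\bar\beta_t^\top R_ug$ for $u\in[t,t+1)$. By Eq. 5, $\hat\beta_{j,t}^\top R_ug=Z(u)+O(\Gamma(u))$ for every $j$. It therefore suffices to bound $Z$. Since $R_s\preceq C_s$, we have $|Z(s)|\lesssim\sqrt{h_s}$.

*Step 1: motion within a round.* Differentiating the resolvent gives

$$Z'=-\sum_j\alpha_j^2(\bar\beta^\top R\hat\beta_j)(\hat\beta_j^\top Rg)=-\omega Z+O(h\Gamma),\qquad \omega:=\sum_j\alpha_j^2\,\bar\beta^\top R\hat\beta_j .$$

Here $|\omega|\lesssim h$. By Eq. 5, $\omega=K\alpha_1^2\,\bar\beta^\top R\bar\beta+O(h^{3/2})$, and the first term is nonnegative. Eq. 4 then gives

$$\exp\Big(-\int_v^u\omega\Big)\lesssim1\quad(v\le u),\qquad \int_s^T|\omega|\lesssim\log T.$$

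*Step 2: the refit.* By Lemma 7 and Cauchy–Schwarz,

$$\|X_t^\top(\Lambda_{t+1}+A_j)^{-1}R_{t+1}g\|\lesssim\sqrt{h_t}\,\Gamma(t+1).$$

By Eqs. 2 and 5, the jump of $Z$ at time $t+1$ is therefore $w_t^\top\eta_t+O(h_t\Gamma(t+1))$. The vector $w_t$ is $\mathcal F_t$-measurable, with $\|w_t\|\lesssim\sqrt{h_t}\,\Gamma(t+1)$.

The martingale $M_n=\sum_{s\le t<n\wedge\nu}w_t^\top\eta_t$ has conditionally Gaussian increments. Its accumulated conditional variance satisfies $V_n\lesssim\Gamma(n)^2\log T\lesssim\log T$. The exponential martingale inequality gives

$$\mathbb P\big(\exists n:\ |M_n|\ge\sqrt v\log T,\ V_n\le v\big)\le2e^{-(\log T)^2/2}.$$

Take a union bound over dyadic $v\in[1/T,T]$ and over $i,s,L$, and apply Borel–Cantelli. This gives $|M_n|\lessapprox\Gamma(n)+T^{-1/2}\lesssim\Gamma(n)+\sqrt{h_s}$.

*Step 3: assemble.* We have $dZ=-\omega Z\,du+dW$, where $W(s)=0$ and $\sup_{v\le u}|W(v)|\lessapprox\sqrt{h_s}+\Gamma(u)$. The solution is

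$$Z(u)=e^{-\int_s^u\omega}Z(s)+W(u)-\int_s^ue^{-\int_v^u\omega}\,\omega(v)W(v)\,dv ,$$

and Step 1 bounds each term. ∎

**Lemma 10.** *Uniformly in $i$ and $s<T$,*

$$\|C_T^{3/2}A_i\hat\beta_{i,s}\|\lessapprox\sqrt{h_s}.$$

*Proof.* Write $g_k=e_k^\top g$, and define

$$\mu_r(u)=\|\mathbf 1_{(0,\lambda_r(u)]}(\Lambda_u)g\|,\qquad \mathcal M_r=\sqrt{h_s}+\max_{j\ge r}\ \sup_{u\in[s,T]}\frac{\mu_j(u)}{\lambda_j(u)^{3/2}} .$$

Then $|g_j|\le\mathcal M_r\lambda_j^{3/2}$ for $j\ge r$, so it suffices to prove $\mathcal M_1\lessapprox\sqrt{h_s}$. Since $\mu_d=\|g\|$ is constant and $\lambda_d$ increases, Eq. 9 gives $\mathcal M_d\lesssim\sqrt{h_s}$. We will show that

$$\mathcal M_r\lessapprox\sqrt{\mathcal M_{r+1}\mathcal M_1}\qquad(r<d).\tag{10}$$

Dividing by $\mathcal M_1$ and iterating gives $1\lessapprox(\mathcal M_d/\mathcal M_1)^{2^{-(d-1)}}$, which proves the lemma.

*Step 1: go back to the last small gap.* Fix $r<d$ and $u\in[s,T]$, and put $\ell=\lambda_r(u)$. Let $u_0$ be the last time in $[s,u]$ with $\lambda_{r+1}\le2\lambda_r$, or $s$ if there is none. In the first case use $\mu_r\le\mu_{r+1}$, and in the second use Eq. 9. Either way,

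$$\mu_r(u_0)\lesssim\mathcal M_{r+1}\ell^{3/2}.$$

If $u_0<u$, then $\lambda_{r+1}\ge2\lambda_r$ throughout $[u_0,u]$. There, Eq. 7 applied to the spectral projection gives

$$\tfrac12(\mu_r^2)'=-\sum_{k\le r}g_k\,\xi_k^\top S_k,\qquad S_k:=\sum_{j>r}\frac{g_j\xi_j}{\lambda_j-\lambda_k}.$$

Hence $|\mu_r'|\le\sum_{k\le r}\|\xi_k\|\|S_k\|$ almost everywhere on this interval.

*Step 2: compare with a resolvent.* Put $\rho=\sqrt{\mathcal M_1/\mathcal M_{r+1}}$ and $B=\rho\mathcal M_{r+1}=\mathcal M_1/\rho$. Then $1\le\rho\lesssim T^{1/4}$. Choose a dyadic $L\in[\rho\ell,2\rho\ell)$.

On $[s,u]$, every $\lambda_j$ with $j\le r$ is at most $\ell$. Splitting the spectrum at $r$ gives

$$\Gamma(u)\lesssim\mathcal M_{r+1}+\mathcal M_1\ell/L\lesssim B,$$

so Lemma 9 yields $\|X^\top Rg\|\lessapprox B$ on $[s,u]$. Next, for $k\le r$,

$$S_k-X^\top Rg=\sum_{j>r}\frac{(L+\lambda_k)\,g_j\xi_j}{(\lambda_j-\lambda_k)(\lambda_j+L)}-\sum_{j\le r}\frac{g_j\xi_j}{\lambda_j+L}.$$

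By Eq. 6 and the gap, the first sum is $O(L\sqrt h\,\mathcal M_{r+1})$ and the second is $O(\ell^2\sqrt h\,\mathcal M_1/L)$. Therefore, on $[u_0,u]$,

$$\|S_k\|\lessapprox B(1+\ell\sqrt h).$$

*Step 3: integrate.* Lemma 8 gives $\int_{u_0}^u\sum_{k\le r}\|\xi_k\|\lessapprox\ell^{3/2}$. Also $\sum_{k\le r}\|\xi_k\|^2$ is the derivative of $\sum_{k\le r}\lambda_k$, so its integral is at most $d\ell$. By Cauchy–Schwarz and Eq. 4, $\int_{u_0}^u\sum_{k\le r}\|\xi_k\|\sqrt h\lessapprox\sqrt\ell$. Hence $\mu_r(u)\lessapprox B\ell^{3/2}$, which proves Eq. 10. ∎

## D Limits and rates: proofs

*Proof of Proposition 3.* Let $H_i=\sum_{s<T}\hat\beta_{i,s}\hat\beta_{i,s}^\top$. Squaring Lemma 10 and summing over $s$ gives

$$\|C_T^{3/2}A_iH_iA_iC_T^{3/2}\|\lessapprox1.\tag{11}$$

It remains to show that the stimuli of one student carry essentially all the information. By Eq. 1,

$$\|C_t^{1/4}\delta_{j,t}\|^2=(C_t^{3/2}\delta_{j,t})^\top A_j\hat\beta_{j,t}\lesssim\|C_t^{3/2}X_t\|_F .$$

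The square root is operator monotone, so $\delta_{j,t}\delta_{j,t}^\top\preceq\|C_t^{1/4}\delta_{j,t}\|^2\Lambda_T^{1/2}$ for $t<T$. Write $\hat\beta_j=\hat\beta_i+\delta_i-\delta_j$ in the definition of $\Lambda_T$ and apply Lemma 8:

$$\Lambda_T\preceq O(1)H_i+T^{o(1)}\Lambda_T^{1/2}\preceq O(1)H_i+\tfrac12\Lambda_T+T^{o(1)}I .$$

Thus $\Lambda_T\preceq O(1)H_i+T^{o(1)}I$. Together with Eq. 11, this gives $\|C_T^{3/2}A_i\Lambda_T^{1/2}\|\lessapprox1$, which is the claim. ∎

*Proof of Propositions 1 and 4.*

*Step 1: interpolate.* Apply the three-lines theorem to $w\mapsto C_t^{3w}A_i\Lambda_t^{w}$ on the strip $0\le\operatorname{Re}w\le\frac12$. Imaginary powers are unitary, so Proposition 3 gives, for $t\in[T/2,T]$ and all vectors $z$,

$$\|C_t^{3\theta}A_iz\|\lessapprox\|C_t^{\theta}z\|\qquad(0\le\theta\le\tfrac12).\tag{12}$$

*Step 2: choose a quiet round.* By Eq. 4 and Lemma 8, some $t=t(T)\in[T/2,T)$ satisfies $h_t+\|C_t^{3/2}X_t\|_F\lessapprox1/T$. By Eq. 1,

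$$\|C_t^{1/2}\hat\beta_{1,t}\|\lessapprox T^{-1/2},\qquad \|C_t^{5/2}A_i\hat\beta_{i,t}\|\lessapprox T^{-1}.$$

Fix any $q\ge1$ and put $\theta=\frac12\,3^{-(q-1)}$. Hölder's inequality gives $\|C_t^\theta A_i\hat\beta_{i,t}\|\lessapprox T^{-2\theta/5}=T^{-\gamma_q}$. Applying Eq. 12 at most $q-1$ times, we obtain

$$\|C_t^{1/2}z\|\lessapprox T^{-\gamma_q}\tag{13}$$

for $z=\hat\beta_{1,t}$ and for every $z=A_{i_1}\cdots A_{i_n}\hat\beta_{i_n,t}$ with $1\le n\le q$. As $T\to\infty$, these vectors converge to the corresponding products applied to the common limit $\hat\beta_\infty$.

*Step 3: identify the limit.* By Eqs. 3 and 13,

$$|z^\top(\hat\beta_{1,t}-\beta^\star)|\le\|C_t^{1/2}z\|\,\chi_t\to0 .$$

Let $\mathcal V$ be the span of all products of contrasts applied to $\hat\beta_\infty$. It is invariant, contains $\hat\beta_\infty$, and is orthogonal to $\beta^\star-\hat\beta_\infty$. Hence $\hat\beta_\infty=\Pi_{\mathcal V}\beta^\star$. With Lemmas 6 and 7, this proves Proposition 1.

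*Step 4: the rate.* For an irreducible panel, $\hat\beta_\infty\ne0$ forces $\mathcal V=\mathbb R^d$, so $\hat\beta_\infty=\beta^\star$. Take $q$ to be the depth. The vectors in Eq. 13 then converge to a spanning set, so

$$\|C_T^{1/2}\|\le\|C_t^{1/2}\|\lessapprox T^{-\gamma_q}.$$

Eq. 3 gives the rate for student 1, and Eq. 1 gives it for the others.

*Step 5: generic depth.* Counting products shows that $\sum_{j\le q}(K-1)^j\ge d$ is necessary. When it holds, take a rooted tree with $d$ vertices and height at most $q$, in which the edges from each vertex to its children have distinct colors in $\{2,\dots,K\}$. Let $A_i$ be the symmetric adjacency matrix of color $i$, and let $\beta^\star$ be the indicator of the root. By induction on height, products of length at most $q$ span $\mathbb R^d$.

Spanning is the nonvanishing of some minor, which is a polynomial in $(A_2,\dots,A_K,\beta^\star)$. It therefore holds almost everywhere. The map $F\mapsto\pi(F^\top F)^{-1}$ is a submersion on matrices of full column rank, so the same is true for almost every choice of feature maps. Finally, minimality of $q$ gives $(K-1)^{q-1}<d$, which is the stated bound on $\gamma_q$. ∎

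*Proof of Corollary 2.* Proposition 1 shows that irreducibility suffices.

Conversely, let $\mathcal V$ be a nontrivial invariant subspace. Choose encoding images with $\sum xx^\top=cI-P_1\succ0$, and responses with $\sum xy\in\mathcal V\setminus\{0\}$. Every $\Lambda_0+A_i$ preserves $\mathcal V$. By induction, all weights and stimuli stay in $\mathcal V$, so no teacher outside $\mathcal V$ is recovered.

For almost every panel with $K\ge3$, the contrast $A_2$ has simple spectrum and $A_3$ has no zero entry in its eigenbasis. Such a panel is irreducible. ∎

## E Sharpness in two dimensions

*Proof of Proposition 5.* Here $q=1$, so Proposition 4 gives the upper bound. By relabelling, it suffices to prove the lower bound for student 1. Put

$$a^\ast=\liminf_{t\to\infty}\frac{\log\lambda_1(t)}{\log t}.$$

By monotonicity, the same limit inferior is obtained along dyadic $t$. The variable $\sqrt{\lambda_1(t)}\,e_1^\top(\hat\beta_{1,t}-\beta^\star)$ is standard normal. Borel–Cantelli therefore gives $\|\hat\beta_{1,t}-\beta^\star\|\ge t^{-o(1)}\lambda_1(t)^{-1/2}$ along dyadic $t$. It remains to prove $a^\ast\le2/5$.

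*Step 1: $a^\ast\le1/2$.* Suppose $a^\ast>a$ with $1/2<a<1$. By Eqs. 1 and 3, all squared errors are at most $t^{-a+o(1)}$. For a unit vector $e\perp\beta^\star$, this gives $\lambda_1(T)\le e^\top\Lambda_Te\lessapprox T^{1-a}$, a contradiction.

*Step 2: a nearly conserved quantity.* Fix a rational $a\in(2/5,1/2)$ and work on $\{a^\ast>a\}$. The matrix $\Lambda_t/\operatorname{Tr}\Lambda_t$ tends to the projector onto $\beta^\star$, and $\operatorname{Tr}\Lambda_t\asymp t$. Write $b_k=e_k^\top\hat\beta_{1,t}$ in a positively oriented eigenbasis of $\Lambda_u$. For some $t_0$ and $c>0$, and all $t\ge t_0$ and $u\in[t,t+1]$,

$$\lambda_1\ge t^a,\qquad \lambda_2-\lambda_1\ge ct,\qquad |b_2|\ge c .$$

These conditions are $\mathcal F_t$-measurable. By a countable union, we may fix $t_0,c$ and stop at the first round in which they fail or $\nu$ is reached.

Let $w_t=\det[\hat\beta_{1,t},\Lambda_t\hat\beta_{1,t}]$. Replacing $\Lambda_t$ by $\Lambda_u$ gives $(\lambda_2-\lambda_1)b_1b_2$. This replacement changes the determinant by $O(\max_i\|\delta_{i,t}\|)=O(t^{-a})$, because the part of each stimulus parallel to $\hat\beta_{1,t}$ drops out. Hence throughout the round

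$$t\,(|b_1|+\|\xi_1\|)\lesssim|w_t|+t^{1-a}.\tag{14}$$

At the refit, $b_k$ increases by $\xi_k^\top\eta_t/\lambda_k$. For $t\le T$ put $\psi_t=(w_t^2+T^{2-2a})^{1/2}$. Expanding the product $b_1b_2$ and using Eq. 14,

$$w_{t+1}-w_t=O(t^{-a})+p_t^\top\eta_t+O\big(\psi_t\,t^{-1-a}\|\eta_t\|^2\big),$$

where $p_t$ is $\mathcal F_t$-measurable and $\|p_t\|\lesssim\psi_tt^{-a}$.

As a function of $w$, $\psi$ is 1-Lipschitz. Within distance $\psi_t/2$ of $w_t$, its second derivative is $O(T^{1-a}/\psi_t^2)$. By Gaussian tails, larger increments contribute $O(\psi_tt^{-2})$ in expectation. Thus

$$\mathbb E[\psi_{t+1}\mid\mathcal F_t]\le\big(1+O(t^{-1-a})\big)\psi_t+O(T^{1-a}t^{-2a}).$$

The multiplicative factors have a bounded product, and the additive terms sum to $O(T^{2-3a})$. The maximal inequality for nonnegative supermartingales, with Borel–Cantelli along dyadic $T$, gives $\max_{t\le T}|w_t|\lessapprox T^{2-3a}$. By Eq. 14,

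$$\|\xi_1(u)\|\le u^{1-3a+o(1)}.$$

*Step 3: self-improvement.* Since $\lambda_1(T)\lesssim T$ and $\lambda_1(T^3)\ge T^{6/5}$, the eigenvalue $\lambda_1$ doubles between times $T$ and $T^3$. Integrate $\lambda_1'=\|\xi_1\|^2$ over this doubling interval, using Step 2 and Lemma 8 with horizon $T^3$:

$$\lambda_1(T)\le\sup\|\xi_1\|\int\|\xi_1\|\lessapprox T^{1-3a}\lambda_1(T)^{3/2}.$$

Hence $a^\ast\ge6a-2$. If $a^\ast\in(2/5,1/2]$, letting $a\uparrow a^\ast$ gives $a^\ast\ge6a^\ast-2$, that is, $a^\ast\le2/5$. This contradiction completes the proof. ∎
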